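# Jumps, Kinks and Many Series: a Logarithmic Limit on Pooling in Break-point Estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study $N$ independent segmented linear regressions. Each has $n$ equally spaced observations, Gaussian errors of known variance and its own break-point, which may be a jump or a kink. We assume that every break is away from the boundary and is non-negligible in level or in slope, and that $\log N=o(n)$. We show that the minimax mean absolute error for the average break-point is of order
$$(nN)^{-1/3}+\{n\log(e+N/n^{1/2})\}^{-1/2}.$$
When $N/n^{1/2}\to\infty$, it is asymptotically equal to $s_n/\{\log(N/n^{1/2})\}^{1/2}$, where $s_n$ is the largest efficient standard error for a single kink. In effect, $N$ series then count as only $\log(N/n^{1/2})$. If small non-zero jumps are excluded and the slope changes are bounded, the error falls to $O\{(nN)^{-1/2}+n^{-1}\}$. We also determine the trade-off between bias and variance in a single series. Finally, when the series are sampled from a fixed population, no estimator improves on the logarithmic rate by a prescribed diverging factor at every population.

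*Key words*: bias–variance trade-off; change-point; incidental parameter; minimax rate; panel data; super-efficiency

## 1. INTRODUCTION

Break-points are often estimated in batches. A longitudinal study fits one to each subject (Muggeo et al., 2014), and a study of neighbourhood tipping fits one to each city (Card et al., 2008). The conclusions then concern an average over the batch. Averaging removes variance but not bias, so the attainable accuracy depends on how far the bias of the individual estimates can be reduced. In regular models with $n$ observations per unit, this bias is $O(n^{-1})$ and can be corrected to higher order (Hahn & Newey, 2004; Jochmans & Weidner, 2024).

Segmented regression is not regular when the type of the break is unknown. The minimax rate for a single break-point is then $n^{-1/3}$ (Chen, 2021; Hidalgo et al., 2023). Yet Chen (2021) constructed a super-efficient estimator that converges at rate $n^{-1}$ at every fixed jump and $n^{-1/2}$ at every fixed kink. The slow minimax rate comes from kinks accompanied by a jump that vanishes with $n$, and Chen asked whether such alternatives should concern us.

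This paper shows that they matter far more once series are pooled. In Chen's Gaussian model, we find the minimax risk for the average of $N$ unrelated break-points whenever $\log N=o(n)$. There are two regimes.

- While $N=O(n^{1/2})$, the risk is of order $(nN)^{-1/3}$. No better rate would be possible if all the series had the same parameter.
- When $N/n^{1/2}\to\infty$, pooling almost ceases to help. The risk is asymptotically $s_n/\{\log(N/n^{1/2})\}^{1/2}$, for an explicit $s_n$ of order $n^{-1/2}$.

The second regime is absent if the slope changes are bounded and every break is either an exact kink or a substantial jump. It also cannot be escaped by passing to pointwise rates over fixed populations. Behind these results lies a property of one series. Its bias can be reduced uniformly to order $n^{-1/2}$ at a polynomial cost in variance, and below that order only at an exponential cost.

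For a single series, see also Hidalgo et al. (2019) on least squares at a kink and Yu et al. (2022) on piecewise polynomials. Work on many series has considered break-points shared by all series or by groups of them (Das et al., 2016; Okui & Wang, 2021; Kaddoura, 2026), parametric random break-points (Muggeo et al., 2014), and a growing number of jump locations (Korostelev & Lepski, 2008). Banerjee et al. (2019) showed that averaging cube-root estimators can improve pointwise risk while harming uniform risk. General obstacles to bias reduction were studied by Liu & Brown (1993) and Derumigny & Schmidt-Hieber (2023). We know of no earlier minimax theory for the average of unrelated break-points of unknown type.

Logarithmic rates are familiar for averages of non-smooth functions of Gaussian means (Lepski et al., 1999; Cai & Low, 2011), and we use the two-prior method of those papers. Polyanskiy & Wu (2019) explain its duality with bias and variance. Our target is linear in the parameter, however, and the obstruction comes instead from an identity that the likelihood satisfies along the set of kinks.

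Section 2 sets out the model and Section 3 states the main result. Section 4 constructs the estimator and gives the bias–variance trade-off. Section 5 treats fixed populations, the average jump and the distribution of the break-points. Section 6 contains a discussion, and the proofs are in the appendix.

## 2. MODEL SETUP: MANY SEGMENTED LINEAR REGRESSIONS

Let $x_j=j/(n+1)$. We observe
$$Y_{ij}=f_{\theta_i}(x_j)+\sigma\varepsilon_{ij}\qquad(i=1,\dots,N;\ j=1,\dots,n),$$
where the $\varepsilon_{ij}$ are independent $N(0,1)$ variables. A parameter $\theta$ consists of a break-point $\tau$ and two lines $\ell^-$ and $\ell^+$, with $f_\theta=\ell^-$ on $[0,\tau]$ and $f_\theta=\ell^+$ on $(\tau,1]$. Write
$$D(x)=\ell^+(x)-\ell^-(x)=a+b(x-\tau),$$
so that $a$ is the change in level and $b$ the change in slope. The break is a kink if $a=0$ and a jump otherwise. Following Chen (2021), we take
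$$\Theta=\{\theta:\ \tau\in[\delta,1-\delta],\ \max(|a|,|b|)\ge\delta\}.$$
The constants $\sigma>0$ and $\delta\in(0,1/2)$ are fixed and known. No relation between $\theta_1,\dots,\theta_N$ is assumed.

Our main target is $\bar\tau=N^{-1}\sum_i\tau_i$, with minimax risk
$$R(n,N)=\inf_{\widehat\tau}\ \sup_{\theta_1,\dots,\theta_N\in\Theta}E|\widehat\tau-\bar\tau|.$$
Throughout, $n\to\infty$ and $N=N_n\ge1$ is any sequence with $\log N=o(n)$. The symbol $\asymp$ means that a ratio stays bounded away from zero and infinity, and $\sim$ means that it tends to one. Put
$$r(n,N)=(nN)^{-1/3}+\{n\log(e+N/n^{1/2})\}^{-1/2},\qquad s_n=\frac{2\sigma}{\{\delta^3(1-\delta)n\}^{1/2}}.$$
When a break is known to be a kink, the efficient variance for its location is $4\sigma^2/\{nb^2\tau(1-\tau)\}$. The largest value of this quantity over the kinks in $\Theta$ is $s_n^2$.

## 3. MINIMAX RATE OF CONVERGENCE

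THEOREM 1. *In the setting of Section 2, $R(n,N)\asymp r(n,N)$. If in addition $N/n^{1/2}\to\infty$, then*
$$R(n,N)\sim\frac{s_n}{\{\log(N/n^{1/2})\}^{1/2}}.\tag{1}$$

The right-hand side of (1) is the standard error of an average of $\log(N/n^{1/2})$ efficient kink estimators. To halve it, one must raise $N/n^{1/2}$ to the fourth power.

Compare this with a parameter space from which small jumps are removed, in the spirit of the remedy suggested by Chen (2021).

PROPOSITION 1. *In the setting of Section 2, fix $B\ge\delta$ and replace $\Theta$ by the set of $\theta\in\Theta$ with $|b|\le B$ and either $a=0$ or $|a|\ge\delta$. Then the minimax risk for $\bar\tau$ is $O\{(nN)^{-1/2}+n^{-1}\}$.*

For example, when $N=n$, admitting small jumps raises the risk from $O(n^{-1})$ to order $(n\log n)^{-1/2}$.

We give a heuristic explanation of (1), on which the proof does not rely. Fix $b$, let $u$ be the point where the two lines cross, and view the bias of a single-series estimator as a function of $(\tau,u)$. Kinks form the diagonal $\tau=u$. There, moving $\tau$ with the lines held fixed has no first-order effect on the data, so the bias has derivative $-1$ in $\tau$. If the bias is to stay small along the diagonal, its derivative in $u$ must average $+1$.

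Now $u$ behaves like a Gaussian location parameter with standard error $s_n$. A bias that oscillates in $u$ at frequency $\omega/s_n$ costs a factor of about $e^{\omega^2}$ in variance. The observations lying between $\tau$ and $u$ carry information of order only $n^{-1/2}$, so $N$ series can pay for $e^{\omega^2}\approx N/n^{1/2}$. By Bernstein's inequality, a function with unit slope and frequencies at most $\omega/s_n$ has amplitude at least $s_n/\omega$. This gives (1). Equality holds for a sine wave, which suggests what the bias of an optimal estimator should look like.

## 4. A LOW-BIAS ESTIMATOR

We describe the estimator for one series and omit the index $i$. Let $I_j=\mathbf 1_{\{x_j>\tau\}}$, so that $(n+1)^{-1}\sum_j(1-I_j)$ is within $n^{-1}$ of $\tau$. If the lines were known, $\{Y_j-\ell^-(x_j)\}/D(x_j)$ would be unbiased for $I_j$. The weight $1/D$ has to be regularised near zero, as in the irregular panel models of Graham & Powell (2012). It also has to be corrected for the error in estimating $D$, for which we use a deconvolution kernel (Stefanski & Carroll, 1990).

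Fix $\eta\in(0,\delta/6]$. Let $\psi$ be the characteristic function of an even, infinitely differentiable density supported on $[-1,1]$, and set
$$g(z)=\psi(\eta z)\,\frac{\sin\{(1-2\eta)z\}}{1-2\eta}.$$
This is an odd Schwartz function with $g'(0)=1$ and $|g|\le(1-2\eta)^{-1}$. Its Fourier transform vanishes outside $[-1+\eta,1-\eta]$. Hence $g'(z)=-\int_0^1Q'(y)\cos(yz)\,dy$ for a smooth function $Q$ with $Q(0)=1$ and $Q=0$ on $[1-\eta,1]$. For $w\ge0$, define
$$K_w(z)=\int_0^1Q(y)e^{wy^2/2}\sin(yz)\,dy.$$
Integration by parts and the Gaussian characteristic function give, for a standard normal $Z$,
$$zK_0(z)=1-g'(z),\qquad EK_w(z+w^{1/2}Z)=K_0(z).\tag{2}$$

Given a frequency $\Omega\in[1,n]$, the estimator is computed in three steps.

*Step 1.* Draw an independent standard normal vector $\xi$, and form $Y'=Y+\sigma\eta^{-1/2}\xi$ and $Y''=Y-\sigma\eta^{1/2}\xi$. These are independent and have the same mean as $Y$. Let $t$ be the break-point of the unconstrained least squares fit to $Y'$, truncated to $[\delta,1-\delta]$. Put $J=(t-2\eta,t+2\eta]$.

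*Step 2.* Fit lines $\widehat\ell^-$ and $\widehat\ell^+$ to $Y''$ by least squares, using the points to the left and to the right of $J$ respectively. Let $v^\pm(x)$ be the variance of $\widehat\ell^\pm(x)$ given $J$. Put
$$v=v^-+v^+,\qquad\lambda=v^-/v,\qquad\widehat D=\widehat\ell^+-\widehat\ell^-,\qquad\widehat\ell=\widehat\ell^-+\lambda\widehat D.$$
This choice of $\lambda$ makes $\widehat\ell(x)$ and $\widehat D(x)$ uncorrelated, and hence independent, for each $x$.

*Step 3.* Set $\widehat I_j=0$ to the left of $J$ and $\widehat I_j=1$ to its right. For $x_j\in J$, set
$$\widehat I_j=\lambda(x_j)+\{Y_j''-\widehat\ell(x_j)\}\,\Omega K_{\Omega^2v(x_j)}\{\Omega\widehat D(x_j)\}.$$
The estimator of $\tau$ is $T=(n+1)^{-1}\sum_{j=1}^n(1-\widehat I_j)$.

We estimate $\bar\tau$ by $N^{-1}\sum_iT_i$, truncated to $[0,1]$. The first regime of Theorem 1 uses $\Omega=(nN)^{1/3}$. The second uses a small $\eta$ and an $\Omega$ slightly below $\{\log(N/n^{1/2})\}^{1/2}/(\delta s_n)$. Averaging over $\xi$ removes the randomisation without changing the bias or increasing the variance or the risk.

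The same construction determines the price of bias reduction in one series. Take $N=1$, and let $V_n(\epsilon)$ be the infimum of $\sup_\Theta\operatorname{var}_\theta(\widehat\tau)$ over all estimators with $\sup_\Theta|E_\theta\widehat\tau-\tau|\le\epsilon$.

THEOREM 2. *In the setting of Section 2, let $\epsilon=\epsilon_n>0$.*

*(i) If $n^{-1/2}=O(\epsilon)$ and $\epsilon=O(n^{-1/3})$, then $V_n(\epsilon)\asymp(n\epsilon)^{-1}$.*

*(ii) If $n^{1/2}\epsilon\to0$ and $n\epsilon\to\infty$, then $\log\{n^{1/2}V_n(\epsilon)\}\sim(s_n/\epsilon)^2$.*

By part (i), every estimator with maximal mean squared error $O(n^{-2/3})$ has maximal bias of order $n^{-1/3}$. Applying such an estimator to each series and averaging therefore never improves the uniform rate, however large $N$ is. The estimators worth averaging are suboptimal for an individual series.

## 5. FIXED POPULATIONS AND OTHER TARGETS

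Suppose now that $\theta_1,\dots,\theta_N$ are drawn independently from an unknown distribution $G$ on $\Theta$, and that the target is $\mu(G)=\int\tau\,dG$.

THEOREM 3. *Consider the setting of Section 2, with $G$ ranging over all distributions on $\Theta$.*

*(i) We have*
$$\inf_{\widehat\mu}\sup_GE_G|\widehat\mu-\mu(G)|\asymp N^{-1/2}+\{n\log(e+N/n^{1/2})\}^{-1/2}.$$
*In particular, the rate $N^{-1/2}$ is uniformly attainable if and only if $N=O(n\log n)$.*

*(ii) Suppose that $N/n^{1/2}\to\infty$. For any sequence of estimators and any positive sequence $d_n\to0$, the set of fixed $G$ at which*
$$\widehat\mu-\mu(G)=O_p\big[d_n\{n\log(N/n^{1/2})\}^{-1/2}\big]$$
*is of first category in the total variation metric. Its complement is therefore dense.*

For one series, fixing the truth improves the rate from $n^{-1/3}$ to at least $n^{-1/2}$ everywhere. Part (ii) rules out any such gain for a population. A single population can contain jumps of every small size, so nothing needs to drift with $n$.

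We return to non-random parameters. The average jump $\bar a=N^{-1}\sum_ia_i$ is the estimand of a pooled regression discontinuity analysis with an unknown cut-off at each site. At one site with a fixed non-zero jump, estimating the cut-off is asymptotically free (Porter & Yu, 2015). With known cut-offs, least squares estimates $\bar a$ at rate $(nN)^{-1/2}$. The next result gives the uniform cost of not knowing them, and allows some sites to have no break at all.

THEOREM 4. *In the setting of Section 2, fix $B>0$ and replace $\Theta$ by $\{\theta:\tau\in[\delta,1-\delta],\ |b|\le B\}$. The minimax mean absolute error for $\bar a$ is then of order $r(n,N)$.*

Lastly, consider the distribution function $H(x)=N^{-1}\sum_i\mathbf 1_{\{\tau_i<x\}}$. The loss below is the Wasserstein distance when $\widehat H$ is itself a distribution function on $[0,1]$.

THEOREM 5. *In the setting of Section 2,*
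$$\inf_{\widehat H}\sup_{\theta_1,\dots,\theta_N\in\Theta}E\int_0^1|\widehat H-H|\asymp\min\{n^{-1/3},(nN)^{-1/4}\}+\{n\log(e+N/n)\}^{-1/2}.$$

Thus, once $N\ge n$, the unordered collection of break-points can be recovered with average error $O(n^{-1/2})$, uniformly over $\Theta^N$. The minimax rate for any specified break-point remains $n^{-1/3}$.

## 6. DISCUSSION

Whether small jumps belong in the parameter space is a modelling decision. For one series with a kink, it decides between the rates $n^{-1/2}$ and $n^{-1/3}$. For $N$ between $n^{1/2}$ and $n$, it decides whether further series reduce the error polynomially or only logarithmically. Any uniform guarantee better than (1) must rest on an additional assumption, such as exact continuity, a gap in the jump sizes or a model for the population.

The results also give the super-efficient rate $n^{-1/2}$ a uniform meaning. By Theorem 2, it is the scale at which the cost of removing bias changes from polynomial to exponential.

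Our lower bounds apply to any model containing the Gaussian one. The upper bounds use Gaussian errors and known $\sigma$ and $\delta$, and we have not studied adaptation to these. All our statements are asymptotic, and we do not obtain the exact constant when $N=O(n^{1/2})$.

## APPENDIX: PROOFS

Below, $n$ is sufficiently large. The constants $c,C>0$ may depend on the fixed quantities in the statement at hand, including $\eta$, but not on $n$, $N$, $\Omega$ or $\theta$. By passing to subsequences, it is enough to prove order statements separately when $N=O(n^{1/2})$ and when $N/n^{1/2}\to\infty$.

### Ancillary Lemmas

LEMMA 1. *Let $\theta$ be arbitrary. Apply Steps 2 and 3 with a non-random window $J=(t^-,t^+]$, where $\delta/2\le t^-\le\tau\le t^+\le1-\delta/2$. Write $D_j=D(x_j)$ and*
$$w=\Omega^2\sup_Jv,\qquad A=\frac1{n+1}\sum_{x_j\in J}\frac1{1+\Omega^2D_j^2}.$$
*Then, for $x_j\in J$ and any real weights $u_1,\dots,u_n$,*
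$$E\widehat I_j-I_j=-\{I_j-\lambda(x_j)\}g'(\Omega D_j),\qquad\operatorname{var}\Big(\sum_ju_j\widehat I_j\Big)\le Ce^w\Omega^2\sum_{x_j\in J}\frac{u_j^2}{1+\Omega^2D_j^2}.\tag{3}$$
*Moreover,*
$$|ET-\tau|\le C\Big(A+\frac1n\Big),\qquad\operatorname{var}(T)\le\frac{Ce^w\Omega^2A}n,\qquad A\le\min\Big(1,\frac Cn+\frac C{\Omega|b|}\Big).\tag{4}$$

*Proof.* For $x_j\in J$, the variables $Y_j''$, $\widehat\ell(x_j)$ and $\widehat D(x_j)$ are independent, and $Y_j''-\widehat\ell(x_j)$ has mean $\{I_j-\lambda(x_j)\}D_j$. The first part of (3) follows from (2).

Integrating by parts once in $K_w$ and twice in $K_w'$ gives, for every $w\ge0$,
$$(1+|z|)|K_w(z)|+(1+z^2)|K_w'(z)|\le C(1+w)^2e^{(1-\eta)^2w/2}.$$
Use $1+z^2\le2\{1+(z+y)^2\}(1+y^2)$ and absorb powers of $1+w$ into the exponential. This yields
$$EK_w(z+w^{1/2}Z)^2\le\frac{Ce^w}{1+z^2},\qquad EK_w'(z+w^{1/2}Z)^2\le\frac{Ce^w}{(1+z^2)^2}.$$

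Let $W_j=\Omega K_{\Omega^2v(x_j)}\{\Omega\widehat D(x_j)\}$. Since $v\le C/n$, these bounds and the Gaussian Poincaré inequality give
$$EW_j^2\le\frac{Ce^w\Omega^2}{1+\Omega^2D_j^2},\qquad\operatorname{var}(W_j)\le\frac{Ce^w\Omega^4}{n(1+\Omega^2D_j^2)^2}.$$
Write $\widehat I_j=\lambda(x_j)+\{Y_j''-f_\theta(x_j)\}W_j+U_j$, where $U_j=\{f_\theta(x_j)-\widehat\ell(x_j)\}W_j$. The middle terms are uncorrelated with each other and with all the $U_j$, and their variances are at most $CEW_j^2$. By independence,
$$\operatorname{var}(U_j)\le v(x_j)EW_j^2+D_j^2\operatorname{var}(W_j)\le\frac{Ce^w\Omega^2}{n(1+\Omega^2D_j^2)}.$$
The inequality $\operatorname{var}(\sum u_jU_j)\le n\sum u_j^2\operatorname{var}(U_j)$ completes the proof of (3).

The first two bounds in (4) follow because $\widehat I_j=I_j$ outside $J$ and $|g'(z)|\le C/(1+z^2)$. The third follows by comparing the sum of a unimodal function with its integral. □

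LEMMA 2. *Let $\theta\in\Theta$ and apply Steps 1–3. Then $P(|t-\tau|>\eta)\le Ce^{-cn}$. Conditionally on any $Y'$ for which $|t-\tau|\le\eta$, we have $A\le C/\Omega$ and*
$$|ET-\tau|\le\frac1{(1-2\eta)\delta\Omega}+\frac C{\Omega^2}+\frac Cn,\qquad\operatorname{var}(T)\le\frac{Ce^w\Omega}n,\qquad w\le(1+C_0\eta)(\delta s_n\Omega)^2,\tag{5}$$
*where $C_0$ depends only on $\delta$.*

*Proof.* Suppose that $|t-\tau|>\eta$. Then the least squares fit $\widetilde f$ is linear on $[\tau-\eta,\tau+\eta]$. On the two halves of this interval, $f_\theta-\widetilde f$ is given by two lines whose difference is $D$. One of them has value at $\tau$ or slope at least $\delta/2$ in modulus. Hence $\|\widetilde f-f_\theta\|^2\ge cn$, where the norm is Euclidean over the design points.

The least squares property bounds $\|\widetilde f-f_\theta\|$ by twice the length of the projection of the noise onto any subspace containing $\widetilde f-f_\theta$. This vector lies in one of $n+1$ fixed subspaces of dimension at most six. The probability is therefore at most $(n+1)P(\chi_6^2\ge cn)\le Ce^{-cn}$.

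Now suppose that $|t-\tau|\le\eta$, so that Lemma 1 applies. If $|b|<\delta$, then $|a|\ge\delta$ and $|D|\ge\delta/2$ on $J$. Thus $A\le C\Omega^{-2}$, and (4) gives the bias and variance bounds.

If $|b|\ge\delta$, then (4) gives $A\le C/\Omega$ and the variance bound. For the bias, note that $0\le\lambda\le1$ and $|\lambda'|\le C$, and put $\Gamma(x)=g\{\Omega D(x)\}/(\Omega b)$. The integrand below is uniformly bounded and of uniformly bounded variation, so (3) gives
$$\begin{aligned}ET-\tau&=\int_J\{\mathbf 1_{\{x>\tau\}}-\lambda(x)\}\Gamma'(x)\,dx+O(n^{-1})\\&=\{1-\lambda(t^+)\}\Gamma(t^+)-\Gamma(\tau)+\lambda(t^-)\Gamma(t^-)+\int_J\lambda'\Gamma+O(n^{-1}).\end{aligned}$$
The last integral is $O(\Omega^{-2})$, since $g$ is integrable. The points $t^-,\tau,t^+$ are at least $\eta$ apart. At two of them, therefore, $|D|\ge\delta\eta/2$ and $\Gamma=O(\Omega^{-2})$. At the third, $|\Gamma|\le\{(1-2\eta)\delta\Omega\}^{-1}$. This proves the bias bound.

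Finally, uniformly on $J$,
$$\frac{nv^-(x)}{(1+\eta)\sigma^2}=\frac1{t^-}+\frac{12(x-t^-/2)^2}{(t^-)^3}+o(1)=\frac4\tau+O(\eta)+o(1),$$
where the constant in $O(\eta)$ depends only on $\delta$. The same holds for $v^+$ with $1-\tau$ in place of $\tau$. Since $\tau(1-\tau)\ge\delta(1-\delta)$, the bound on $w$ follows. □

The next lemma is the key to the logarithmic lower bounds.

LEMMA 3. *Fix $b_0>0$ and $\gamma\in(0,1/2)$. Let $x_0\in[\delta,1-\delta]$, and let $L=L_n\to\infty$ with $L=o(n)$. There are priors $\Pi_+$ and $\Pi_-$ for $\theta$ with the following properties, uniformly in $x_0$.*

*(i) On their supports, $0\le\tau-x_0\le Cn^{-1/2}$, $b=b_0+o(1)$ and $|a|\le C(L/n)^{1/2}$.*

*(ii) The marginal laws $P_\pm$ of one series satisfy $\chi^2(P_+,P_-)=o(n^{-1/2}e^{-L})$.*

*(iii) With $c_\gamma=(1-\gamma)^{3/2}(1+\gamma)^{-1/2}$,*
$$b_0\int\tau\,d(\Pi_+-\Pi_-)\sim\int a\,d(\Pi_+-\Pi_-)\sim\frac{4c_\gamma\sigma}{\{x_0(1-x_0)nL\}^{1/2}}.$$

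*Proof.* The proof has five steps.

*Step 1: a two-parameter family.* Define the lines
$$h^-(x)=\frac{(1-x_0)(3x-x_0)}{2x_0},\qquad h^+(x)=-\frac{x_0(2+x_0-3x)}{2(1-x_0)}.$$
Then $h^+(x)-h^-(x)=-1+\kappa(x-x_0)$, with $\kappa$ bounded. Let $h$ equal $h^-$ on $[0,x_0]$ and $h^+$ on $(x_0,1]$, so that $\int_0^1h^2=x_0(1-x_0)/4$. Define $s>0$ by $s^2\sum_jh(x_j)^2=\sigma^2$. Thus $s\sim2\sigma\{nx_0(1-x_0)\}^{-1/2}$.

Let $\theta(t,z)$ have break-point $t$, left line $szh^-(x)$ and right line $b_0(x-x_0)+szh^+(x)$. The difference of the lines is
$$D_z(x)=(b_0+\kappa sz)(x-x_0)-sz.$$
It vanishes at $u(z)=x_0+sz/(b_0+\kappa sz)$, which is strictly increasing for $z\in[0,1]$. We only use $t\in[x_0,u(1)]$, an interval of length asymptotic to $s/b_0$.

Let $m(t,z)$ be the mean vector of $Y/\sigma$. It is affine in $z$, and we extend it to complex $z$. We have
$$\|m(x_0,z)-m(x_0,z')\|=|z-z'|,\qquad\|m(t,z)-m(x_0,z)\|^2\le Cn^{-1/2}(1+|z|^2).\tag{6}$$
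Indeed, the second difference has $O(n^{1/2})$ non-zero entries, each equal to $-D_z(x_j)/\sigma$ for some $x_j\in(x_0,t]$.

For $\mathbf y\in\mathbb R^n$, put
$$p_{t,z}(\mathbf y)=(2\pi)^{-n/2}\exp\Big[-\frac12\sum_j\{y_j-m_j(t,z)\}^2\Big],\qquad F_t(z)=p_{t,z}-p_{x_0,z}.$$
For fixed $t$ and $\mathbf y$, the function $F_t$ is entire in $z$. It depends on $t$ only through the set of design points that exceed $t$. When $u(z)$ passes a design point, the two lines agree at that point. Hence $z\mapsto F_{u(z)}(z)$ is continuous on $[0,1]$, and off a finite set its derivative is $F_t'(z)$ evaluated at $t=u(z)$. It vanishes at $z=0$, so we obtain the exact identity
$$F_{u(1)}(1)=\int_0^1F_{u(z)}'(z)\,dz.\tag{7}$$

*Step 2: growth in the complex plane.* Put
$$\omega=\Big(\frac{1+\gamma}{1-\gamma}L\Big)^{1/2},\qquad k_0=\Big\lceil\frac{\omega^2}{\pi\gamma^{1/2}}\Big\rceil,\qquad X=\frac{k_0\pi}\omega,$$
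so that $\gamma^{-1/2}\omega\le X\le CL^{1/2}$. Let $\Pi_0$ be the law of $(x_0,z)$ with $z$ uniform on $[-X-2,X+2]$. Write $\bar p=\int p_{t,z}\,d\Pi_0$ and $\|F\|_*^2=\int|F|^2/\bar p$.

For real $x$ and $y$, the first part of (6) gives $p_{x_0,x+y}+p_{x_0,x-y}\ge2e^{-y^2/2}p_{x_0,x}$. Integrating over $y\in[0,1]$ shows that $\bar p\ge p_{x_0,x}/(2X+4)$ whenever $|x|\le X+1$.

Let $z=x+\mathrm iy$ with $|x|\le X+1$ and $|y|\le\omega$. Put $\alpha=m(t,z)-m(x_0,x)$, $\beta=m(x_0,z)-m(x_0,x)$ and $\varrho=\max(\|\alpha\|,\|\beta\|)$. With the Hermitian inner product, a Gaussian integral gives
$$\int\frac{|F_t(z)|^2}{p_{x_0,x}}=e^{\|\alpha\|^2}+e^{\|\beta\|^2}-2\operatorname{Re}e^{\langle\alpha,\beta\rangle}=\sum_{k\ge1}\frac{\|\alpha^{\otimes k}-\beta^{\otimes k}\|^2}{k!}\le\|\alpha-\beta\|^2(1+\varrho^2)e^{\varrho^2}.$$
The last step uses $\|\alpha^{\otimes k}-\beta^{\otimes k}\|\le k\varrho^{k-1}\|\alpha-\beta\|$. By (6), $\|\beta\|=|y|$ and $\|\alpha-\beta\|^2\le Cn^{-1/2}L$, so $\varrho^2\le y^2+o(L)$. Therefore, uniformly in such $z$ and in $t$,
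$$\|F_t(z)\|_*\le n^{-1/4}e^{y^2/2+o(L)}.\tag{8}$$

*Step 3: replacing the derivative by function values.* We derive a damped form of the interpolation formula of Riesz and Boas; see Boas (1954, Ch. 11). For $-k_0\le k<k_0$, put
$$\zeta_k=\frac{(k+1/2)\pi}\omega,\qquad\nu_k=\frac{(-1)^ke^{-\gamma\zeta_k^2/2}}{\omega\zeta_k^2}.$$
Since $\nu_{-1-k}=-\nu_k$ and $\sum_{k\in\mathbb Z}(k+1/2)^{-2}=\pi^2$, we have $\sum\nu_k=0$ and $\sum|\nu_k|\le\omega$. For $z\in[0,1]$ and each $\mathbf y$, the residue theorem gives
$$F_t'(z)-\sum_k\nu_kF_t(z+\zeta_k)=\frac1{2\pi\mathrm i}\oint\frac{F_t(z+\zeta)e^{-\gamma\zeta^2/2}}{\zeta^2\cos(\omega\zeta)}\,d\zeta,$$
where the contour bounds the rectangle $|\operatorname{Re}\zeta|\le X$, $|\operatorname{Im}\zeta|\le\omega$.

On the horizontal sides, $|\cos(\omega\zeta)|\ge\sinh(\omega^2)$ and $|e^{-\gamma\zeta^2/2}|\le e^{\gamma\omega^2/2}$. On the vertical sides, with $y=\operatorname{Im}\zeta$, we have $|\cos(\omega\zeta)|=\cosh(\omega y)\ge e^{y^2}/2$ and $|e^{-\gamma\zeta^2/2}|\le e^{(\gamma y^2-\omega^2)/2}$. By (8), the integrand has norm at most $n^{-1/4}e^{-(1-\gamma)\omega^2/2+o(L)}$ on all four sides. The contour has length $O(L^{1/2})$, so Minkowski's inequality yields
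$$\Big\|F_t'(z)-\sum_k\nu_kF_t(z+\zeta_k)\Big\|_*^2\le n^{-1/2}e^{-(1+\gamma)L+o(L)}.\tag{9}$$

*Step 4: the priors.* Write $[t,z]$ for the unit mass at $(t,z)$, and define signed measures
$$\rho_1=[u(1),1]-\sum_k\nu_k\int_0^1[u(z),z+\zeta_k]\,dz,\qquad\rho_0=[x_0,1]-\sum_k\nu_k\int_0^1[x_0,z+\zeta_k]\,dz.$$
They have the same marginal in the second coordinate, so $\rho=\rho_1-\rho_0$ has total mass zero. By (7) and (9),
$$\Big\|\int p_{t,z}\,d\rho\Big\|_*^2=\Big\|\int_0^1\Big\{F_{u(z)}'(z)-\sum_k\nu_kF_{u(z)}(z+\zeta_k)\Big\}dz\Big\|_*^2=o(n^{-1/2}e^{-L}).\tag{10}$$

The total variation of $\rho_1$ is at most $1+\omega$. The continuous part of $\rho_0$ has density $\Psi(y-1)-\Psi(y)$, where $\Psi(y)=\sum_{\zeta_k\le y}\nu_k$. The $\nu_k$ alternate in sign and decrease in modulus for $k\ge0$. Hence $|\Psi|\le|\nu_k|$ on $[\zeta_{k-1},\zeta_k)$ for $0\le k<k_0$. The same holds by symmetry on the negative axis, and $\Psi$ vanishes beyond the extreme nodes. It follows that $\int|\Psi|\le(\pi/\omega)\sum|\nu_k|\le\pi$. The total variation of $\rho$ is thus at most $\omega+2+2\pi\le\omega+9$.

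Let $\rho=\rho_+-\rho_-$ be the Jordan decomposition, and put
$$\Pi_\pm=\frac{2(1-\gamma)}{\omega+9}\,\rho_\pm+q\,\Pi_0.$$
The same value $q\ge\gamma$ makes both of these probability measures. We regard them as priors through the map $(t,z)\mapsto\theta(t,z)$. Part (i) holds because $|z|\le X+2$ on their supports and $sX=O\{(L/n)^{1/2}\}\to0$. The density of $P_-$ is at least $\gamma\bar p$, so (ii) follows from (10).

*Step 5: separation.* Since $\sum\nu_k=0$, we have $\int t\,d\rho=u(1)-x_0\sim s/b_0$. The jump of $\theta(t,z)$ is $D_z(t)$, and its term $-sz$ integrates to zero under $\rho$. Hence
$$\int D_z(t)\,d\rho=s-\kappa s\Big(\sum_k\nu_k\zeta_k\Big)\int_0^1\{u(z)-x_0\}\,dz=s+O(s^2),$$
because $|\sum\nu_k\zeta_k|\le4/\pi$ by the alternating series bound. Multiplying by $2(1-\gamma)/(\omega+9)$ gives (iii). □

### Proof of Theorem 1

*Proof.* We begin with the upper bounds. By Lemma 2, we have $|t_i-\tau_i|\le\eta$ for all $i$, except with probability at most $CNe^{-cn}=o(n^{-1})$. The truncated average has loss at most one. Conditioning on all the $Y_i'$ and applying (5) gives
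$$R(n,N)\le\frac1{(1-2\eta)\delta\Omega}+\frac C{\Omega^2}+\frac Cn+C\Big(\frac{e^{\bar w}\Omega}{nN}\Big)^{1/2},\qquad\bar w=(1+C_0\eta)(\delta s_n\Omega)^2.\tag{11}$$

If $N=O(n^{1/2})$, take $\Omega=(nN)^{1/3}$. Then $\bar w=O(1)$, and (11) is $O\{(nN)^{-1/3}\}$.

If $N/n^{1/2}\to\infty$, put $L=\log(N/n^{1/2})$ and choose $\Omega$ so that $\bar w=(1-\eta)L$. Then $\Omega\asymp(nL)^{1/2}=o(n)$, and $e^{\bar w}\Omega/(nN)\asymp n^{-1}L^{1/2}e^{-\eta L}=o(\Omega^{-2})$. The first term of (11) dominates. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup L^{1/2}R(n,N)/s_n\le1$.

For the lower bounds we use Le Cam's inequality. For laws $\mathbb P_\pm$, real numbers $\mu_\pm$ and any estimator $\widehat\tau$,
$$\max_\pm\mathbb E_\pm|\widehat\tau-\mu_\pm|\ge\tfrac12|\mu_+-\mu_-|\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}.\tag{12}$$

If $N=O(n^{1/2})$, we use the pair of alternatives of Chen (2021). Let $\theta_\Delta$ have lines $0$ and $b_0(x-x_0)$ and break-point $x_0+\Delta$, where $x_0=b_0=\delta$. For $\Delta\ge n^{-1}$,
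$$\|f_{\theta_\Delta}-f_{\theta_0}\|^2\le Cn\Delta^3.\tag{13}$$
Let all $N$ parameters equal $\theta_0$, or all equal $\theta_\Delta$, with $\Delta=c(nN)^{-1/3}$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Then (12) gives $R(n,N)\ge\Delta/4$, which is of order $r(n,N)$ in this regime.

If $N/n^{1/2}\to\infty$, apply Lemma 3 with $L=\log(N/n^{1/2})$, $x_0=\delta$ and $b_0>\delta$. By (i), both priors are supported in $\Theta$. Draw the $\theta_i$ independently from one of them. By (ii), $N\chi^2(P_+,P_-)\to0$, so $\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\to0$. With $\mu_\pm=\int\tau\,d\Pi_\pm$, part (i) also gives
$$\mathbb E_\pm|\bar\tau-\mu_\pm|\le C(nN)^{-1/2}=o\{(nL)^{-1/2}\}.$$
By (12) and (iii), $\liminf L^{1/2}R(n,N)/s_n\ge c_\gamma\delta/b_0$. Letting $\gamma\to0$ and $b_0\to\delta$ proves (1). In this regime $r(n,N)\asymp(nL)^{-1/2}$, so the proof is complete. □

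### Proof of Proposition 1

*Proof.* Take $\eta$ so small that $3\eta B\le\delta/8$. If $|t-\tau|\le\eta$, then throughout $J$ we have $|D|\le\delta/8$ at a kink and $|D|\ge7\delta/8$ at a jump. Declare a jump when $|\widehat D(t)|>\delta/2$. Outside an event of probability $O(Ne^{-cn})$, every $t_i$ is within $\eta$ of $\tau_i$ and every type is declared correctly. Since the final average is truncated to $[0,1]$, it suffices to analyse the estimator that uses the true types, conditionally on such $t_i$.

At a jump, use $T$ with $\Omega=n^{1/2}$. Then $A\le C/n$ and $w\le C$, so the bias and variance are $O(n^{-1})$ by (4).

At a kink, use the zero of $\widehat D$, truncated to $[0,1]$. Before truncation its error is $-\widehat D(\tau)/\widehat b$, where $\widehat b$ is the slope of $\widehat D$. Both $\widehat D(\tau)$ and $\widehat b-b$ are centred Gaussian with variance $O(n^{-1})$, and $|b|\ge\delta$. Outside an event of exponentially small probability, there is no truncation and the error is $-\widehat D(\tau)/b+O\{|\widehat D(\tau)(\widehat b-b)|\}$. The bias and variance are again $O(n^{-1})$. Averaging over the series gives the result. □

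### Proof of Theorem 2

*Proof.* For the upper bounds, take $\Omega=\{(1-3\eta)\delta\epsilon\}^{-1}=o(n)$. Truncate $T$ at $\pm e^{cn/3}$, where $c$ is the constant in the probability bound of Lemma 2. The event $|t-\tau|>\eta$ then contributes $o(n^{-1})$ to the bias and to the mean squared error. On its complement, the conditional second moment of $T$ is at most $e^{o(n)}$. Truncation therefore changes the conditional mean by $o(n^{-1})$, and it does not increase $(T-\tau)^2$.

By (5), the bias is at most $\epsilon$ for large $n$, and
$$V_n(\epsilon)\le\frac C{n\epsilon}\exp\Big\{\frac{1+C_0\eta}{(1-3\eta)^2}\Big(\frac{s_n}\epsilon\Big)^2\Big\}+C\epsilon^2.$$
This gives the upper bound in (i) and, as $\eta$ is arbitrarily small, in (ii).

For the lower bounds, let $\widehat\tau$ have maximal bias at most $\epsilon$. The Cauchy–Schwarz inequality gives
$$(E_P\widehat\tau-E_{P'}\widehat\tau)^2\le\chi^2(P,P')\operatorname{var}_{P'}(\widehat\tau).\tag{14}$$
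In case (i), apply this to $\theta_{3\epsilon}$ and $\theta_0$. The left-hand side is at least $\epsilon^2$. By (13), the divergence is at most $\exp(Cn\epsilon^3)-1=O(n\epsilon^3)$, which gives the claim.

In case (ii), fix $\vartheta\in(0,1)$ and apply Lemma 3 with $x_0=\delta$ and $L=\vartheta(s_n/\epsilon)^2$. If $\gamma$ and $b_0-\delta>0$ are small enough, the prior means of $\tau$ differ by at least $(2+c)\epsilon$. The means of $\widehat\tau$ under $P_\pm$ then differ by at least $c\epsilon$. By (14), $\operatorname{var}_{P_-}(\widehat\tau)\ge cn^{-1/2}e^L/L$.

On the support of $\Pi_-$, the value $E_\theta\widehat\tau$ lies in an interval of length $O(n^{-1/2})$. Hence $\operatorname{var}_{P_-}(\widehat\tau)\le\sup_\Theta\operatorname{var}_\theta(\widehat\tau)+C/n$. Thus $\log\{n^{1/2}V_n(\epsilon)\}\ge\{1-o(1)\}L$, and we let $\vartheta\to1$. □

### Proof of Theorem 3

*Proof.* (i) The upper bound follows from Theorem 1 and $E|\bar\tau-\mu(G)|\le N^{-1/2}$. The term $(nN)^{-1/3}$ is absorbed by $N^{-1/2}$ when $N\le n^2$, and by the logarithmic term otherwise.

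For a lower bound of order $N^{-1/2}$, take two fixed parameters with different break-points, give the first of them mass $1/2\pm cN^{-1/2}$, and use (12). This suffices if $N=O(n^{1/2})$. If $N/n^{1/2}\to\infty$, also take $G=\Pi_\pm$ as in the proof of Theorem 1. The last assertion holds because $N=O\{n\log(e+N/n^{1/2})\}$ if and only if $N=O(n\log n)$.

(ii) Put $L=\log(N/n^{1/2})$. The set in question is contained in the union, over large integers $k$, of
$$\mathcal G_k=\big\{G:\ P_G\{|\widehat\mu-\mu(G)|>kd_n(nL)^{-1/2}\}\le1/4\ \text{ for all }n\ge k\big\}.$$
For fixed $n$, both $\mu(G)$ and the law of the data are continuous in $G$ under total variation. By Fatou's lemma, $\mathcal G_k$ is closed.

Suppose that $\mathcal G_k$ has an interior point $G$. Then there is a fixed $\vartheta>0$ such that $G_\pm=(1-\vartheta)G+\vartheta\Pi_\pm\in\mathcal G_k$ for all large $n$. By convexity, the $\chi^2$ divergence between the corresponding laws of one series is $o(N^{-1})$. The total variation distance between the laws of the full data therefore tends to zero. However,
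$$\mu(G_+)-\mu(G_-)\ge c\vartheta(nL)^{-1/2}>2kd_n(nL)^{-1/2}$$
for large $n$, so membership of $\mathcal G_k$ forces that distance to be at least $1/2$. This contradiction shows that $\mathcal G_k$ is nowhere dense. The total variation metric is complete, and Baire's theorem gives the final claim. □

### Proof of Theorem 4

*Proof.* Compute $T$ from $Y''$ with the fixed window $J=(\delta,1-\delta]$. Let $\widetilde D$ be the difference of the lines fitted to $Y'$ on the two sides of $J$, and estimate $a$ by $\widetilde D(T)$. The line $\widetilde D$ is independent of $T$ and unbiased for $D$, and $\operatorname{var}\{\widetilde D(x)\}\le C(1+x^2)/n$ for all real $x$. Using (4), $|b|\le B$ and $1\le\Omega\le n$, we obtain
$$|E\widetilde D(T)-a|=|b|\,|ET-\tau|\le\frac C\Omega,\qquad\operatorname{var}\{\widetilde D(T)\}\le\Big(b^2+\frac Cn\Big)\operatorname{var}(T)+\frac Cn\le\frac{Ce^w\Omega}n,$$
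where $w\le C\Omega^2/n$. Average over the series. Take $\Omega=(nN)^{1/3}$ if $N=O(n^{1/2})$. If $N/n^{1/2}\to\infty$, take $\Omega=c(nL)^{1/2}$, with $L=\log(N/n^{1/2})$ and $c$ so small that $w\le L/2$. The upper bound follows as after (11).

For the lower bound, repeat the proof of Theorem 1 with $b_0=B/2$. In the first regime, the jumps of $\theta_0$ and $\theta_\Delta$ differ by $b_0\Delta$. In the second, Lemma 3(iii) separates the prior means of $a$ by order $(nL)^{-1/2}$. By Lemma 3(i), the standard deviation of $\bar a$ under either prior is $O[\{L/(nN)\}^{1/2}]=o\{(nL)^{-1/2}\}$. Now apply (12). □

### Proof of Theorem 5

*Proof.* Here it suffices to treat the cases $N=O(n)$ and $N/n\to\infty$.

Applying Theorem 1 to each series separately, and taking the empirical distribution of the estimates, gives risk $O(n^{-1/3})$. For a second estimator, let $\Omega=o(n)$ and divide $(0,1]$ into $\lceil\Omega\rceil$ equal intervals. On each interval, let $\widehat H$ be the average of $\widehat I_{ij}$ over all $i$ and over the design points in that interval. Truncate the result to $[0,1]$.

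Condition on $|t_i-\tau_i|\le\eta$ for all $i$, as before, and consider one series. The interval averages of $I_j$ differ from $\mathbf 1_{\{x>\tau\}}$ on at most one interval. By (3) and $A\le C/\Omega$, the interval averages of $\widehat I_j$ therefore have integrated absolute bias $O(\Omega^{-1})$. Their integrated variance is at most $Ce^w\Omega^3A/n\le Ce^w\Omega^2/n$. The risk is thus at most
$$C\Omega^{-1}+Ce^{\bar w/2}\,\Omega\,(nN)^{-1/2}.$$
If $N=O(n)$, take $\Omega=(nN)^{1/4}$. If $N/n\to\infty$, choose $\Omega$ so that $\bar w=\frac12\log(N/n)$. The better of the two estimators attains the stated rate.

For the lower bound, divide $[\delta,1-\delta]$ into $M\le N$ equal cells and allocate $N'=\lfloor N/M\rfloor$ series to each. Give any remaining series a known parameter. Independently across cells, choose at random one of the two hypotheses from the proof of Theorem 1, with $N'$ in place of $N$ and $x_0$ the left end of the cell. We check below that the break-points stay within their cells.

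The integral of $H$ over a cell is then a known constant minus $N'/N$ times the average break-point in that cell. The data from other cells are independent of this cell's parameters and data. Inequality (12) also holds for the average of the two risks, and $MN'/N\ge1/2$. Summing over the cells therefore bounds the Bayes risk below by a constant multiple of $r(n,N')$.

If $N=O(n)$, take $M=\min\{N,\lfloor(nN)^{1/4}\rfloor\}$. Then $N'=O(n^{1/2})$ and $nN'\ge M^3/2$, so $\Delta=c(nN')^{-1/3}$ fits within a cell for small $c$. Moreover, $\Delta\asymp\min\{n^{-1/3},(nN)^{-1/4}\}$.

If $N/n\to\infty$, take $M=\lfloor cn^{1/2}\rfloor$. For small $c$, the priors fit within a cell by Lemma 3(i). Moreover, $r(n,N')\asymp\{n\log(N/n)\}^{-1/2}$. □
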